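# Exact Consensus with Dithered Quantized States: Order-Optimal Asymptotic Error on Regular and Bounded-Degree Networks

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the accuracy of average consensus in the model of Kar and Moura. Each of $N$ sensors sends its current state through a fixed uniform quantizer, with independent dither on each link, and links fail at random. We allow any update rule, nonlinear and with unlimited memory, whose states converge almost surely to the average $r$. For almost every initial state, the total mean-squared error (m.s.e.) at time $i$ cannot be $o(1/i)$. Write the best attainable asymptotic error as $\Gamma\sigma^2(r)/i$, where $\sigma^2(r)$ is the variance of the quantizer output at $r$. On every connected $d$-regular network whose links are each alive with probability $w$, we prove $(N-1)/(wd)\le\Gamma\le CN/(wd)$, with $C$ an absolute constant. Thus algebraic connectivity affects $\Gamma$ on these networks by at most a constant factor. On bounded-degree networks with arbitrary link probabilities, $\Gamma$ has the order of the minimum spanning tree length, where the length of a link is the reciprocal of its probability. The lower bounds hold along sample paths, and an example shows that they fail without the convergence requirement. The upper bounds use linear rules designed from the link probabilities. All results are asymptotic in time for a fixed network.

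**Keywords:** Consensus, dither, random link failures, lower bounds, stochastic approximation, spectral sparsification

## I. Introduction

In dithered quantized consensus, the state of a sensor is both its estimate of the average and the input to its quantizer. A sensor can therefore inform its neighbors about its own data only by holding an inaccurate state. This paper measures how much inaccuracy is necessary.

**Literature review.** Kar and Moura [1] analyze the QC algorithm, a linear iteration with dither, decreasing weights, and random links. It converges almost surely (a.s.) to a random limit, whose m.s.e. can be reduced by slowing the iteration. Their bound on quantizer saturation involves a ratio of Laplacian eigenvalues and leads them to favor Ramanujan graphs. The dithered algorithm of [2] also has a random limit.

A sender knows the symbol it has sent, so it can compensate for the quantization error and preserve the average [3], [4]. Running averages of such iterations reach the exact average with m.s.e. $O(1/i)$ [5], [6]. In [5], [6] a sensor uses one dither for all its links, and the running average is a separate output that is not transmitted. For damped iterations on noisy links, the asymptotic covariance in [7] is governed by the Laplacian spectral gap. Reference [8] reduces the dependence on the topology to the diameter for cycles, grids, and random geometric graphs, with a random limit. Dynamic encoders converge exponentially [9], [10], but they quantize rescaled innovations instead of states and so lie outside the model of [1].

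*Review of literature on lower bounds.* Some lower bounds restrict the update, to smooth maps of a single real state [11] or to local linear feedback [12]. Information-theoretic bounds [13], [14] allow any update, but they leave the channel inputs free and do not exclude exponential convergence. We know of no earlier bound that covers all update rules and charges for the deviation of the transmitted states.

**Contributions of this paper.** We keep the links, quantizer, and dither of [1], and optimize over all rules that converge a.s. to the exact average.

1. We prove a sample path lower bound on the cumulative squared error, valid on every network for almost every initial state (Theorem 4). Its constant is exact for two sensors.
2. We match it within an absolute constant on every connected regular network with equal link probabilities, uniformly in the size and the degree (Theorem 10).
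3. For arbitrary link probabilities, we match it within a factor of twice the maximum degree (Theorem 8).

On a ring, for example, the compensating iteration with weights $a/i$ has an error constant of order at least $N^3/w$. We show that the optimal constant lies between $(N-1)/(2w)$ and $2(N-1)/w$. Our algorithms need the mean Laplacian, and their transients may be very long. We do not optimize $C$, which is large.

The lower bound adapts Rissanen's argument that describing a real parameter costs $\frac12\ln T$ nats [15]. It also uses the rectangle property of communication protocols [16], and its form resembles the partition bound of [17]. Signaling through a penalized state goes back to Witsenhausen [18]. On a single link, our algorithms use the feedback recursion of Schalkwijk and Kailath [19]. The main new construction cancels the slow modes of a random walk with a few hub sensors, selected by a sparsification theorem [20], [21].

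**Organization of the paper.** Section II states the problem. Section III proves the lower bound. Section IV constructs the algorithms and compares the bounds. Section V concludes. The lemmas are proved in the Appendices.

## II. Consensus with Dithered States: Problem Statement

### A. Preliminaries: Links and Quantizer

Sensors $1,\dots,N$, with $N\ge2$, hold real data $x_n(0)$ and seek $r=\frac1N\sum_nx_n(0)$.

**Random link failures.** The adjacency matrices $A(i)$ of the successive time slots are symmetric and i.i.d. Failures within a slot may be arbitrarily dependent. Put
$$w_{nl}=\mathbb E A_{nl}(i),\qquad \bar d_n=\sum_l w_{nl}.$$
A link is *realizable* if $w_{nl}>0$. As in [1], the mean Laplacian $\bar L$ satisfies $\lambda_2(\bar L)>0$, so the realizable links form a connected graph. Let $d_{\max}$ be its maximum degree, and let
$$\tau=\min_{\text{spanning trees }\mathcal T}\ \sum_{\{n,l\}\in\mathcal T}\frac1{w_{nl}}.$$

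**Quantizer.** Let $q$ round to the nearest multiple of $\Delta$. If $A_{nl}(i)=1$, sensor $n$ receives
$$y_{nl}(i)=q\big(x_l(i)+\nu_{nl}(i)\big).$$
The dithers $\nu_{nl}(i)$ are i.i.d., uniform on $[-\Delta/2,\Delta/2)$, and independent of the links. The sender adds the dither, and the receiver does not know it. Since failures are symmetric, both ends know which symbols were delivered.

Let $\kappa(\cdot\mid x)$ be the law of $q(x+\nu)$. If $x=(j+f)\Delta$ with $j\in\mathbb Z$ and $0\le f<1$, it gives probability $1-f$ to $j\Delta$ and $f$ to $(j+1)\Delta$. Its mean is $x$, and its variance is
$$\sigma^2(x)=\Delta^2f(1-f),$$
a Lipschitz function of $x$.

### B. Update Rules and the Error Constant

*Definition 1 (Exact rules and error constant):* An *update rule* specifies each $x_n(i)$, $i\ge1$, as a measurable function of $x_n(0)$, a random seed, and the past of sensor $n$. This past consists of its link states, the symbols it received, and the dithers it added, in slots before $i$. The seed is shared by all sensors and is independent of the links and dithers. The functions may depend on $n$, $i$, and the law of the links.

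A rule is *exact* if $\mathbf x(i)\to r\mathbf 1$ a.s. for every $\mathbf x(0)$. The *error constant* $\Gamma$ of the network is the infimum of all $c$ for which some exact rule satisfies
$$\limsup_{i\to\infty}\ i\,\mathbb E\|\mathbf x(i)-r\mathbf 1\|^2\le c\,\sigma^2(r)\qquad\text{for every }\mathbf x(0).$$

The QC algorithm is an update rule, but it is not exact. Its network average is an $\mathcal L_2$-bounded martingale, which has positive variance after one step when the data lie off the lattice $\Delta\mathbb Z$.

## III. Arbitrary Update Rules: Lower Bound

### A. Lower Bound: Sample Paths

Fix a rule and $k\ge2$ disjoint nonempty groups of sensors $S_1,\dots,S_k$. The groups need not cover the network. A transmission from $l$ to $n$ is *crossing* if $l$ belongs to a group and $n$ lies outside that group. Put $c_l=\sum_{n\notin S_j}w_{nl}$ for $l\in S_j$, and $c_l=0$ if $l$ is in no group. We bound
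$$R(T)=\sum_{i<T}\sum_lc_l\,(x_l(i)-r)^2.$$

The argument has two steps. To determine $r$ within about $T^{-1/2}$, the groups must disclose their own sums to that precision, which takes $\frac{k-1}2\ln T$ nats even when $r$ is given. A symbol sent from a state $x$ near $r$ discloses only about $(x-r)^2/(2\sigma^2(r))$ nats.

For the next two lemmas, let $\mathbf x(0)$ be standard Gaussian and independent of everything else, and fix $\varepsilon>0$. We use the following notation.

- $\Theta_j=\sum_{l\in S_j}x_l(0)$, and $\Theta=(\Theta_1,\dots,\Theta_{k-1})$.
- $Y_T$ lists the symbols delivered by crossing transmissions in slots $i<T$. It has countably many possible values.
- $Z$ consists of the seed, all the matrices $A(i)$, and the data and dithers of the sensors in no group.
- $\bar x_T=\frac1T\sum_{i<T}x_{l^*}(i)$, where $l^*\in S_k$ has $c_{l^*}>0$. Such a sensor exists by connectivity.

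*Lemma 2:* For each $T$ there is a set $\mathcal H_T\subset\mathbb R^{k-1}$, determined by $(Z,Y_T)$ and of volume at most $(4NT^{-1/2+2\varepsilon})^{k-1}$, such that
$$\mathbb P\big[\,|\bar x_T-r|\le T^{-1/2+\varepsilon},\ \Theta\notin\mathcal H_T\big]\le kT^{-\varepsilon}.$$

Define the likelihood ratio
$$\Lambda(i_0,T)=\prod\frac{\kappa(y_{nl}(i)\mid r)}{\kappa(y_{nl}(i)\mid x_l(i))},$$
where the product runs over delivered crossing transmissions with $i_0\le i<T$. The denominators are a.s. positive.

*Lemma 3:* There is a constant $C_1$ such that, for all $i_0\le T$ and every value $y^\circ$ of $Y_{i_0}$,
$$\mathbb E\big[\Lambda(i_0,T)\,\mathbb I(Y_{i_0}=y^\circ,\ \Theta\in\mathcal H_T)\big]\le C_1T^{(k-1)(-1/2+2\varepsilon)}.$$

Both lemmas are proved in Appendix I.

*Theorem 4 (Sample path lower bound):* For every update rule and Lebesgue-almost every $\mathbf x(0)$, almost surely on the event $\{\mathbf x(i)\to r\mathbf 1\}$,
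$$\liminf_{T\to\infty}\frac{R(T)}{\ln T}\ge(k-1)\,\sigma^2(r).\tag{1}$$

*Proof:* By Fubini's theorem, it suffices to prove the almost sure statement for Gaussian $\mathbf x(0)$. In particular, we may assume $r\notin\Delta\mathbb Z$.

Let $T$ run through the powers of two. By Lemma 3 and Markov's inequality, the variable inside that expectation exceeds $T^{\varepsilon+(k-1)(-1/2+2\varepsilon)}$ with probability at most $C_1T^{-\varepsilon}$. These probabilities, and those in Lemma 2, are summable. There are countably many pairs $(i_0,y^\circ)$. So the Borel–Cantelli lemma shows that a.s., for every $i_0$ and all large $T$,
$$|\bar x_T-r|\le T^{-1/2+\varepsilon}\ \Longrightarrow\ -\ln\Lambda(i_0,T)\ge\Big(\frac{k-1}2-2k\varepsilon\Big)\ln T.\tag{2}$$

We next express $\Lambda$ through $R$. Condition on $\mathbf x(0)$, and let $\delta$ be half the distance from $r$ to $\Delta\mathbb Z$. If $|x-r|\le\delta$, then $\kappa(\cdot\mid x)$ and $\kappa(\cdot\mid r)$ have the same two-point support. On that support, Taylor expansion gives
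$$\Big|\ln\frac{\kappa(y\mid x)}{\kappa(y\mid r)}\Big|=O(|x-r|),$$
$$\sum_y\kappa(y\mid x)\ln\frac{\kappa(y\mid x)}{\kappa(y\mid r)}=\frac{(x-r)^2}{2\sigma^2(r)}+O(|x-r|^3),$$
with constants depending on $r$ and $\Delta$. Define
$$X_i=\sum_{l\to n\text{ crossing}}A_{nl}(i)\,\mathbb I(|x_l(i)-r|\le\delta)\,\ln\frac{\kappa(y_{nl}(i)\mid x_l(i))}{\kappa(y_{nl}(i)\mid r)},$$
where a term is zero if its indicator is zero.

Subtract from each $X_i$ its conditional mean given the seed and the slots before $i$. The partial sums form a martingale with bounded increments and predictable quadratic variation $O(R(T))$. By the martingale convergence theorem and strong law [22, Ch. 12], this martingale is $o(R(T))+O(1)$ a.s.

On $\{\mathbf x(i)\to r\mathbf 1\}$, all the indicators equal one from some slot $i_0$ on, and the cubic terms sum to $o(R(T))+O(1)$. Hence
$$-\ln\Lambda(i_0,T)=(1+o(1))\frac{R(T)}{2\sigma^2(r)}+O(1).\tag{3}$$

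Now take a large $T$ with $R(T)\le(k-1)\sigma^2(r)\ln T$. By convexity,
$$(\bar x_T-r)^2\le\frac{R(T)}{c_{l^*}T}\le T^{-1+2\varepsilon}.$$
So (2) and (3) give $R(T)\ge(k-1-4k\varepsilon-o(1))\,\sigma^2(r)\ln T$. For the remaining $T$ this inequality holds trivially. Since $R$ is nondecreasing, it extends from powers of two to all $T$. Let $\varepsilon\downarrow0$ along a sequence. ∎

### B. Lower Bound: Degrees and Spanning Trees

*Corollary 5:* Number the sensors so that $\bar d_1\le\dots\le\bar d_N$, and put
$$\underline\Gamma=\max\Big\{\sum_{n=2}^N\frac1{\bar d_n},\ \frac{\tau}{d_{\max}}\Big\}.$$
For every rule and almost every $\mathbf x(0)$, almost surely on $\{\mathbf x(i)\to r\mathbf 1\}$,
$$\liminf_{T\to\infty}\frac1{\ln T}\sum_{i<T}\|\mathbf x(i)-r\mathbf 1\|^2\ge\underline\Gamma\,\sigma^2(r).\tag{4}$$
Consequently $\Gamma\ge\underline\Gamma$.

*Proof:* Apply (1) to the groups $\{1\},\dots,\{k\}$, for which $c_l=\bar d_l$ when $l\le k$. Multiply by $1/\bar d_k-1/\bar d_{k+1}\ge0$, with $1/\bar d_{N+1}=0$, and sum over $k=2,\dots,N$. Each sensor receives total weight at most one. The right sides add up to $\sigma^2(r)\sum_{n\ge2}1/\bar d_n$.

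For the second bound, given $s>0$, take as groups the $k(s)$ components of the graph of links with $1/w_{nl}\le s$. Kruskal's algorithm shows that $\int_0^\infty(k(s)-1)\,ds=\tau$. A link can be crossing only when $s<1/w_{nl}$, so $\int_0^\infty c_l(s)\,ds\le d_{\max}$. Only finitely many partitions occur, so we may integrate (1) over $s$. This proves (4).

Inequality (4) is unchanged if finitely many terms are dropped. Fatou's lemma then gives $\Gamma\ge\underline\Gamma$. ∎

### C. Lower Bound: The Role of Convergence

A sensor that leaves the quantization cell of $r$ can emit a symbol that otherwise never occurs. The timing of that symbol carries much information at bounded cost, as in pulse position signaling [23]. This shows that convergence cannot be dropped from (4).

*Proposition 6:* If $|x_n(0)|\le b$ for all $n$, with $b$ known, there is a rule with bounded states for which
$$\mathbb E\sum_{i<T}\|\mathbf x(i)-r\mathbf 1\|^2=O(\ln\ln T).$$

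*Proof:* A sensor normally rests at its latest estimate, which lies in $[-b,b]$. To send a *pulse* to a neighbor $n$, it holds the state $b+3n\Delta$ until their link is alive. The symbol identifies both the pulse and its addressee, and the expected cost is $O(1)$. To send an integer $m\ge0$, it sends two pulses separated by $m$ live slots of that link.

In stage $j\ge0$, let $M_j=2^{2^j}$. A token tours a spanning tree twice. On the first tour it carries $M_j$ plus the running sum of the integers $\lfloor(x_n(0)+b)M_j\rfloor$. On the second it carries $M_j$ plus their total. Each sensor then has an estimate in $[-b,b]$ within $1/M_j$ of $r$.

Stage $j$ lasts at least $M_j$ slots, and $O(M_j)$ slots on average. For $j\ge1$, a resting sensor has squared error at most $M_{j-1}^{-2}=1/M_j$ during the stage. So each stage costs $O(1)$ in expectation, and only $O(\ln\ln T)$ stages can begin before $T$. ∎

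## IV. Linear Update Rules: Upper Bounds

Subsection IV-A shows how a sensor can superimpose small signals on its state. Subsection IV-B uses these signals on a tree (the QCT algorithm). Subsections IV-C and IV-D use them on all links, with hubs (the QCH algorithm). Subsection IV-E collects the bounds.

### A. Linear Rules: Signals and Mean-Squared Error

Let $K$ be a power of two. Let $\chi_0\equiv1,\chi_1,\dots,\chi_{K-1}$ be orthogonal $\pm1$ sequences of length $K$, the rows of a Hadamard matrix. Frame $t\ge0$ consists of slots $Kt+1,\dots,Kt+K$. During a frame, sensor $l$ holds a *reference* $\rho_l$ and *signals* $v_{l,j}$, all linear in its memory registers, and sets
$$x_l(Kt+m)=\rho_l+\sum_{j\ge1}\chi_j(m)\,v_{l,j}.$$
We take $K$ larger than the number of signals of any sensor, and set unused signals to zero.

Both ends of each realizable link keep a common number $\mu_{nl}=\mu_{ln}$. Both can therefore compute
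$$\hat y_{nl}(i)=\mu_{nl}+\frac{A_{nl}(i)}{w_{nl}}\big(y_{nl}(i)-\mu_{nl}\big)$$
and the *readings*
$$[v_{l,j}]_n=\frac1K\sum_{m=1}^K\chi_j(m)\,\hat y_{nl}(Kt+m).$$
The reading $[\rho_l]_n$ is defined in the same way with $\chi_0$. Each reading equals the quantity read plus a conditionally centered noise. Let $\boldsymbol\xi$ be the vector of these noises. Let $W$ be the diagonal matrix with entry $1/w_{nl}$ for each reading on link $\{n,l\}$.

We write $\partial z=f$ for the update $z(t+1)=z(t)+f/(t+1)$. Registers start at zero unless stated otherwise. For $l<n$ we always use $\partial\mu_{nl}=[\rho_l]_n-\mu_{nl}$.

*Lemma 7:* Suppose that a vector $\mathbf e(t)$, linear in the registers and $r$, satisfies
$$\partial\mathbf e=-H\mathbf e+F\boldsymbol\xi,\qquad \mathbf x(Kt+m)-r\mathbf 1=C_m\mathbf e(t)$$
for fixed matrices $H,F,C_m$. Suppose also that all eigenvalues of $H$ have real part greater than $1/2$. Then the rule is exact, and
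$$\limsup_{i\to\infty}\ i\,\mathbb E\|\mathbf x(i)-r\mathbf 1\|^2=\sigma^2(r)\max_m\operatorname{tr}(C_m\Pi C_m^T),\tag{5}$$
where
$$\Pi=\int_0^\infty e^{s}\,e^{-Hs}FWF^Te^{-H^Ts}\,ds.\tag{6}$$

The proof is in Appendix II. The eigenvalue condition is open, and where it holds, (5) is continuous in $(H,F,C_m)$.

As a benchmark, take $K=1$, $\rho_n(0)=x_n(0)$, and
$$\partial\rho_n=a\sum_lw_{nl}\big([\rho_l]_n-[\rho_n]_l\big)=a\sum_lA_{nl}\,(y_{nl}-y_{ln}).$$
This is the compensating iteration of [3], [4] with decreasing weights. On $\mathbf 1^\perp$ we have $H=a\bar L$ and $FWF^T=2a^2\bar L$. Write $\lambda_j=\lambda_j(\bar L)$. For $a>1/(2\lambda_2)$, the constant in (5) is
$$\sum_{j=2}^N\frac{2a^2\lambda_j}{2a\lambda_j-1}\ \ge\ \max\Big\{\frac{N-1}{2\lambda_2},\ \sum_{j=2}^N\frac2{\lambda_j}\Big\}.\tag{7}$$

### B. QCT Algorithm: Statement and Mean-Squared Error

Take a spanning tree of realizable links, with root $o$ and height $h$. Let $n^-$ be the parent of $n$, and $j(n)$ its depth. For a small $\eta>0$, set
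$$\epsilon_n=\eta^{h+1+j(n)},\qquad\epsilon_n'=\eta^{h+1-j(n)}.$$
Sensor $n$ holds a *mass* $m_n$, initially $x_n(0)/N$, and an estimate $\hat r_n$. The root uses $\hat r_o=m_o$.

Each $n\ne o$ signals $m_n/\epsilon_n$. Its parent keeps a copy of $\hat r_n$ and signals $(\hat r_{n^-}-\hat r_n)/\epsilon_n'$. Put $\phi_n=\epsilon_n[m_n/\epsilon_n]_{n^-}$ and $\phi_o=0$. The updates are
$$\partial m_n=-\phi_n+\sum_{l:\,l^-=n}\phi_l,\qquad 
\partial\hat r_n=\epsilon_n'\Big[\frac{\hat r_{n^-}-\hat r_n}{\epsilon_n'}\Big]_n\quad(n\neq o\text{ in the second}).\tag{8}$$
The references are $\rho_n=\hat r_n$. The scales grow in the direction in which information moves, so the noise made on one link is negligible on the next.

*Theorem 8 (QCT):* On every network, $\Gamma\le2\tau$.

*Proof:* The total mass stays equal to $r$, so $\hat r_o-r=-\sum_{n\ne o}m_n$. For $n\ne o$, put $e_n=m_n/\epsilon_n$ and $e_n'=(\hat r_n-r)/\epsilon_n'$. Let $\xi_n,\xi_n'$ be the noises in the two readings used on link $\{n,n^-\}$. Then
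$$\partial e_n=-e_n-\xi_n+\eta\sum_{l:\,l^-=n}(e_l+\xi_l),\qquad
\partial e_n'=-e_n'+f_n+\xi_n'.$$
Here $f_n=\eta e_{n^-}'$ if $n^-\ne o$, and $f_n=-\sum_{l\ne o}\eta^{1+j(l)}e_l$ if $n^-=o$. The signals are $e_n$ and $f_n-e_n'$. Each $\hat r_n-r$ is a combination of the coordinates with coefficients $O(\eta)$.

Thus $H,F,C_m$ are polynomials in $\eta$. At $\eta=0$ we have $H=I$, and $\Pi$ is diagonal with entry $1/w_{nn^-}$ for both $e_n$ and $e_n'$. Each coordinate then occurs in exactly one state, with coefficient $\pm1$. So the trace in (5) equals $2\sum_{n\ne o}1/w_{nn^-}$. Choose a minimum spanning tree, apply Lemma 7 for small $\eta>0$, and let $\eta\downarrow0$. ∎

### C. QCH Algorithm: Statement

On a $d$-regular network, QCT misses the lower bound by a factor $2d$. We now close this gap up to a constant.

Let $G$ be a connected spanning subgraph with degrees $d_n\ge d\ge1$, each of whose links has probability at least $w>0$. Write $n\sim l$ for adjacency in $G$. Let $P$ be the symmetric matrix with $P_{nl}=(d_nd_l)^{-1/2}$ for $n\sim l$, and zero otherwise. Then
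$$\|P\|=1,\qquad\|P\|_F^2\le N/d.$$
Averaging over $d$ neighbors reduces the noise by a factor $d$, but leaves the slow modes of $P$. The Frobenius bound shows that there are only $O(N/d)$ of these. We cancel them with $O(N/d)$ hubs, and we can afford to run QCT on a tree that joins the hubs.

*Lemma 9:* There are numbers $s_l\ge0$ with the following properties, where $\beta_l=1-s_l$ and $\gamma_l=1+s_l$.

1. The matrix $E=P\operatorname{diag}(\beta)P$ has $\|E\|\le1/9$.
2. $\sum_l\gamma_l\le3N$.
3. The set $B=\{l:s_l>0\}$ lies in a subtree of $G$ with at most $C_0N/d$ links, where $C_0$ is an absolute constant.

The proof is in Appendix III. We call the sensors in $B$ *hubs*, and the subtree the *backbone*. Root the backbone, let $h$ be its height, and set
$$\epsilon_0=\eta^{2h+2},\qquad g_l=\sqrt{d\gamma_l/d_l}.$$
The QCH algorithm runs three parts at the same time.

**Collection.** Every sensor $l$ holds registers $z_l,u_l$, which represent a mass $\epsilon_0d_l(z_l+u_l)$. Initially $\epsilon_0d_lz_l=x_l(0)/N$. It signals $z_l$ and $\beta_lu_l/g_l$. Put
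$$\phi_{nl}=g_l\Big[\frac{\beta_lu_l}{g_l}\Big]_n,\qquad
\psi_l=\begin{cases}\sum_{n\sim l}\phi_{nl},&l\notin B,\\ d_lu_l,&l\in B.\end{cases}$$
The updates are
$$d_n\,\partial z_n=\sum_{l\sim n}\big(\phi_{nl}-[z_n]_l\big),\qquad
d_l\,\partial u_l=\sum_{n\sim l}[z_n]_l-\psi_l.\tag{9}$$

**Backbone.** The backbone sensors send the signals of QCT and run (8), with all $m_n(0)=0$. Each hub $l$ adds $\epsilon_0\big(\psi_l-\sum_{n\sim l}\phi_{nl}\big)$ to $\partial m_l$.

**Dissemination.** Every sensor $l$ holds its reference $\rho_l$ and a further register $\rho_l'$. It forms $a_l=\beta_l\rho_l'+s_l\hat r_l$, which involves $\hat r_l$ only at hubs, and signals $(a_l-\rho_l)/g_l$. The updates are
$$d_n\,\partial\rho_n=\sum_{l\sim n}\Big([\rho_l]_n+g_l\Big[\frac{a_l-\rho_l}{g_l}\Big]_n-\rho_n\Big),\qquad
d_l\,\partial\rho_l'=\sum_{n\sim l}\big([\rho_n]_l-\rho_l'\big).\tag{10}$$

A sensor uses only its own registers and the readings on its own links. So QCH is an update rule in the sense of Definition 1.

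### D. QCH Algorithm: Mean-Squared Error

*Theorem 10 (QCH):* Suppose the network has a connected spanning subgraph of minimum degree at least $d$, each of whose links has probability at least $w$. Then $\Gamma\le CN/(wd)$, where $C$ is an absolute constant.

*Proof:* We verify the hypotheses of Lemma 7 and bound (5).

*1) Error coordinates.* Summing (9) over the sensors shows that the mass leaving the collection registers is exactly what the hubs add to the backbone. Hence, on every sample path,
$$\hat r_o-r=-\sum_{n\ne o}m_n-\epsilon_0\sum_ld_l(z_l+u_l),$$
where the first sum is over the backbone. Let $\mathbf e$ consist of the backbone coordinates $e_n,e_n'$ of Theorem 8, together with
$$\zeta_n=\sqrt{d_n}\,z_n,\qquad\omega_n=\sqrt{d_n\gamma_n}\,u_n,$$
$$\zeta_n'=\sqrt{d_n}\,(\rho_n-r),\qquad\omega_n'=\sqrt{d_n\gamma_n}\,(\rho_n'-r).$$
Since $\beta_l+s_l=1$, we have $a_l-r=\beta_l(\rho_l'-r)+s_l(\hat r_l-r)$. The ratios $\epsilon_0/\epsilon_n$ and $\epsilon_0/\epsilon_n'$ are positive powers of $\eta$, and each $\hat r_l-r$ again has coefficients $O(\eta)$.

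So $H,F,C_m$ are polynomials in $\eta$, and at $\eta=0$ the three parts decouple. By continuity, it suffices to check the eigenvalue condition and bound the trace at $\eta=0$. There the backbone behaves as in Theorem 8.

*2) Drift.* Recall that $\beta_l=1$ for $l\notin B$. Apart from noise, (9) reads
$$\partial z_n=-z_n+\frac1{d_n}\sum_{l\sim n}\beta_lu_l,\qquad
\partial u_l=-u_l+\frac1{d_l}\sum_{n\sim l}z_n.$$
At $\eta=0$, (10) gives the same equations for $(\rho-r,\rho'-r)$. Thus $(\zeta,\omega)$ and $(\zeta',\omega')$ both have $H=I-M$, where
$$M=\begin{pmatrix}0&UJ\\U^T&0\end{pmatrix},\qquad U=P\operatorname{diag}(\gamma)^{1/2},\qquad J=\operatorname{diag}(\beta_l/\gamma_l).$$
We have $\|J\|\le1$ and $UJU^T=E$. Also $UU^T=2P^2-E$, so $\|U\|\le3/2$. Direct multiplication gives
$$M^{2j}=\begin{pmatrix}E^j&0\\0&U^TE^{j-1}UJ\end{pmatrix}\ (j\ge1),\qquad
M^{2j+1}=\begin{pmatrix}0&E^jUJ\\U^TE^j&0\end{pmatrix}\ (j\ge0).$$
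Therefore $\|M^j\|\le21\cdot3^{-j}$ for all $j\ge0$. It follows that the eigenvalues of $I-M$ have real part at least $2/3$, and that
$$\|e^{-(I-M)s}\|\le21\,e^{-2s/3}.\tag{11}$$

*3) Noise.* The noise in each coordinate is a combination of the noises of distinct readings. So the diagonal entry of $FWF^T$ for $\zeta_n$ or $\zeta_n'$ is at most
$$\frac1{wd_n}\sum_{l\sim n}(1+g_l^2).$$
The entry for $\omega_l$ or $\omega_l'$ is at most $2\gamma_l/w$, because $g_l\le1$ for $l\notin B$. Moreover,
$$\sum_n\frac1{d_n}\sum_{l\sim n}g_l^2\le\frac1d\sum_ld_lg_l^2=\sum_l\gamma_l\le3N.$$
Each of the two blocks of $FWF^T$ therefore has trace at most $10N/w$. By (6) and (11), each corresponding block of $\Pi$ has trace at most $3\cdot21^2\cdot10\,N/w$.

*4) States.* At $\eta=0$, the error $x_n-r$ is a signed sum of the backbone signals of sensor $n$ and the four quantities
$$\rho_n-r,\qquad z_n,\qquad\frac{\beta_nu_n}{g_n},\qquad\frac{\beta_n(\rho_n'-r)-(\rho_n-r)}{g_n}.$$
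Since $|\beta_n|\le\gamma_n$ and $\gamma_n\ge1$, their absolute values add up to at most
$$d^{-1/2}\big(|\zeta_n|+|\omega_n|+2|\zeta_n'|+|\omega_n'|\big).$$
By step 3, this part of the state contributes $O(N/(wd))$ to the trace in (5). The backbone signals contribute at most $2C_0N/(wd)$, by Lemma 9 and the computation in Theorem 8. The total is at most twice the sum of these two contributions. All constants are absolute. ∎

### E. The Error Constant: Role of the Topology

*Corollary 11:*

1. *Regular networks.* If the realizable links form a connected $d$-regular graph and each has probability $w$, then
$$\frac{N-1}{wd}\le\Gamma\le\frac{CN}{wd}.$$
2. *Arbitrary link probabilities.* On every network, $\tau/d_{\max}\le\Gamma\le2\tau$.
3. *Two sensors.* If $N=2$, then $\Gamma=1/w_{12}$.

*Proof:* The lower bounds follow from Corollary 5. The upper bounds in items 1 and 2 are Theorems 10 and 8. For item 3, evaluate the left side of (7) with $\lambda_2=2w_{12}$ and $a=1/\lambda_2$. ∎

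Regularity is needed in item 1 only approximately. The Cauchy–Schwarz inequality gives $\underline\Gamma\ge(N-1)^2/\operatorname{tr}\bar L$. So, with equal link probabilities, Theorem 10 is order-optimal whenever the average degree is within a constant factor of the minimum degree.

On a non-bipartite Ramanujan graph of large degree $d$, the choice $a=1/(wd)$ in (7) comes within a factor $2+O(d^{-1/2})$ of the lower bound. On the graphs favored in [1], then, memory and nonlinearity can improve little on the compensating iteration. On poorly connected regular graphs the gain is unbounded. The constant (7) exceeds $(N-1)/(2\lambda_2)$, while $\Gamma$ keeps the order it has on a Ramanujan graph.

Connectivity still affects which sensors carry the error. Suppose a regular network as in item 1 has a bridge, and apply Theorem 4 to its two sides. The two ends of the bridge together accumulate squared error at least $(\sigma^2(r)/w-o(1))\ln T$. This is at least of order $d$ times the mean error of an average sensor under QCH.

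## V. Conclusion

When sensors exchange dithered quantized states over random links, a rule that converges a.s. to the exact average accumulates squared error of order at least $\ln T$, for almost every initial state. We determined the best coefficient up to a constant factor on regular networks with equal link probabilities, and on bounded-degree networks with arbitrary link probabilities. In neither case is it governed by the spectral gap, and linear rules with memory attain its order. The order of $\Gamma$ on general weighted networks remains open, as does the time needed to reach the asymptotic regime.

## Appendix I: Proofs of Lemmas 2 and 3

*Proof of Lemma 2:* Let $D_j$ consist of the data of the sensors in $S_j$ and all the dithers they add. Given $Z$, the variables $D_1,\dots,D_k$ are independent.

Fix $Z$ and a candidate value $y$ of $Y_T$. By induction on time, $(Z,y)$ determines the states and outgoing symbols of the sensors in no group. Likewise, $(Z,y,D_j)$ determines those of $S_j$. The event $Y_T=y$ occurs exactly when every group, fed the incoming symbols so determined, emits the crossing symbols listed in $y$. For group $j$ this is a condition on $D_j$ alone. Hence $D_1,\dots,D_k$ remain independent given $(Z,Y_T)$.

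Let $\pi_j$ be the conditional law of $\Theta_j$ given $(Z,Y_T)$. Put $\ell=2NT^{-1/2+\varepsilon}$ and
$$\mathcal H^j=\big\{\theta:\pi_j([\theta-\ell,\theta+\ell])>T^{-\varepsilon}\big\},\qquad\mathcal H_T=\prod_{j<k}\mathcal H^j.$$
Since $\int\pi_j([\theta-\ell,\theta+\ell])\,d\theta=2\ell$, the set $\mathcal H^j$ has measure at most $2\ell T^\varepsilon$. This gives the volume bound.

Now fix $j<k$, and condition on $Z$, $Y_T$, and all $D_m$ with $m\ne j$. This fixes $\bar x_T$ and $Nr-\Theta_j$, while $\Theta_j$ still has law $\pi_j$. The event $|\bar x_T-r|\le T^{-1/2+\varepsilon}$ confines $\Theta_j$ to a fixed interval $I$ of length $\ell$. If $I$ contains a point outside $\mathcal H^j$, then $\pi_j(I)\le T^{-\varepsilon}$. In every case, therefore, $\pi_j(I\setminus\mathcal H^j)\le T^{-\varepsilon}$. Take expectations and sum over $j<k$. ∎

*Proof of Lemma 3:* Given $Z$, let $y$ range over the lists that extend $y^\circ$ and assign a symbol to each delivered crossing transmission before $T$. Let
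$$Q(y\mid Z,r)=\prod\kappa(y_{nl}(i)\mid r),$$
with the product over the entries with $i\ge i_0$. Then $\sum_yQ(y\mid Z,r)\le1$.

Given $Z$, $\mathbf x(0)$, and the dithers before slot $i$, the crossing symbols of slot $i$ are independent with laws $\kappa(\cdot\mid x_l(i))$. The probability that they take the values listed in $y$ either vanishes or cancels the denominators of $\Lambda$ for that slot. Conditioning successively for $i=T-1,\dots,i_0$ gives
$$\mathbb E\big[\Lambda(i_0,T)\,\mathbb I(Y_T=y)\mid Z,\mathbf x(0)\big]\le Q(y\mid Z,r).$$
The expectation in the lemma is therefore at most
$$\mathbb E\sum_yQ(y\mid Z,r)\ \mathbb P\big[\Theta\in\mathcal H_T(Z,y)\mid Z,r\big],$$
where $\mathcal H_T(Z,y)$ is taken to be empty if $y$ has zero probability given $Z$.

Conditioning $\Theta$ on $(Z,r)$ amounts to conditioning it on $\Theta_1+\dots+\Theta_k$. Since $S_k$ is nonempty, the resulting law is Gaussian with a fixed nonsingular covariance, so its density is bounded by a constant. The volume bound in Lemma 2 completes the proof. ∎

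## Appendix II: Proof of Lemma 7

The argument is standard in stochastic approximation [24]. Append the coordinates $\mu_{nl}-r$ to $\mathbf e$. Each $\rho_l-r$ is linear in $\mathbf e$, being the frame average of $x_l-r$. The enlarged drift matrix is block triangular, with additional eigenvalues equal to $1$, and the original block of (6) is unchanged.

We have
$$\hat y_{nl}-x_l=\frac{A_{nl}}{w_{nl}}(y_{nl}-x_l)+\Big(\frac{A_{nl}}{w_{nl}}-1\Big)(x_l-\mu_{nl}).$$
Condition on the past $\mathcal F_t$ at the start of frame $t$. Both terms are centered. Because the dithers are independent, the first terms are uncorrelated across directed links and slots, however the failures are correlated. They are also uncorrelated with the second terms. Their variances are $\sigma^2(x_l)/w_{nl}$, and the second terms are $O(\|\mathbf e\|)$. Since $\sigma^2$ is Lipschitz and the $\chi_j$ are orthogonal,
$$\mathbb E[\boldsymbol\xi\boldsymbol\xi^T\mid\mathcal F_t]=\frac{\sigma^2(r)}KW+O(\|\mathbf e\|+\|\mathbf e\|^2).\tag{12}$$

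Choose $a>1/2$ smaller than the real parts of all eigenvalues of $H$. There is a positive definite $Q$ with $H^TQ+QH\succeq2aQ$. By (12), $V=\mathbf e^TQ\mathbf e$ satisfies, for some constant $c$,
$$\mathbb E[V(t+1)\mid\mathcal F_t]\le\Big(1-\frac{2a}{t+1}+\frac c{(t+1)^2}\Big)V(t)+\frac c{(t+1)^2}.$$
As $2a>1$, induction gives $\mathbb EV(t)=O(1/t)$. By the Robbins–Siegmund theorem on nonnegative almost supermartingales [25], $V(t)$ converges a.s. Its limit is zero by Fatou's lemma, so the rule is exact.

Put $\Pi_t=t\,\mathbb E[\mathbf e(t)\mathbf e(t)^T]$, a bounded sequence, and $\mathcal L(X)=HX+XH^T-X$. Then (12) gives
$$\Pi_{t+1}=\Pi_t+\frac1t\Big(-\mathcal L(\Pi_t)+\frac{\sigma^2(r)}KFWF^T+o(1)\Big).$$
The matrix (6) solves $\mathcal L(\Pi)=FWF^T$, and the eigenvalues of $\mathcal L$ have positive real part. In a suitable norm, the difference $X_t=\Pi_t-\sigma^2(r)\Pi/K$ therefore satisfies
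$$\|X_{t+1}\|\le(1-c'/t)\|X_t\|+o(1/t)$$
for some $c'>0$ and all large $t$. Hence $X_t\to0$. Since $i/t\to K$ for $i=Kt+m$, (5) follows. ∎

## Appendix III: Proof of Lemma 9

We use the following result of Cohen, Nelson, and Woodruff [20, Sec. 4], which extends [21]. For every real matrix $X$, integer $k\ge1$, and $\varepsilon\in(0,1/2)$, there is a nonnegative diagonal matrix $S$ with $O(k/\varepsilon^2)$ nonzero entries such that
$$\|X^TSX-X^TX\|\le\varepsilon\big(\|X\|^2+\|X\|_F^2/k\big).$$
The implied constant is absolute, and $S$ can be computed in polynomial time.

Take the $N\times(N+1)$ matrix $X=[\,P\ \ N^{-1/2}\mathbf 1\,]$. It has $\|X\|^2\le2$ and $\|X\|_F^2\le N/d+1$. With $k=\lceil N/d\rceil+1$ and $\varepsilon=1/27$, we obtain $S=\operatorname{diag}(s)$ such that $|B|=O(N/d)$ and
$$\|X^T\operatorname{diag}(\beta)X\|\le1/9.$$
The diagonal blocks of this matrix are $E$ and $\frac1N\sum_l\beta_l$. This proves item 1. It also proves item 2, since $\gamma_l=2-\beta_l$.

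For item 3, mark any sensor. While some sensor is at distance exactly three from the marked set, mark it and join it to that set by a path of three links. Marked sensors have disjoint neighborhoods, so at most $N/d$ are marked. When the process stops, connectivity of $G$ implies that every sensor is within distance two of a marked one. Join each hub to a marked sensor by at most two links. The union of all these paths is connected and has at most $3N/d+2|B|$ links. Any spanning tree of this union is a backbone. ∎
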